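# Dimension-free sampling from compositions of diffusion models at the optimal cost per sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretrained diffusion models are often combined through a weighted sum of their scores, in order to multiply experts, lower the temperature, or condition on several observations. For a single model, recent samplers need a number of score evaluations that is polylogarithmic in the dimension $d$. They reverse the model's diffusion path, which a sum of scores does not describe, so their guarantees do not cover compositions. We determine the cost per sample of composing log-concave models. Let $\pi$ be the density whose score is the weighted sum at a given noise level, with weights of any sign, and suppose that it is strongly log-concave with condition number $\kappa$ relative to that level. We produce $N$ samples, jointly within total variation $\varepsilon$ of independent draws from $\pi$, using $(\kappa+N\sqrt\kappa)\,\mathrm{polylog}(d\kappa N/\varepsilon)$ evaluations. Conversely, $\Omega(\min\{N\sqrt\kappa,d\})$ evaluations are necessary for two Gaussian models, even with exact scores at all noise levels and even though each model alone can be sampled with one evaluation. In high dimension, the optimal cost per sample is therefore $\sqrt\kappa$, up to logarithmic factors, as soon as $N\ge\sqrt\kappa$. The upper bound rests on a dimension-free estimate for all time derivatives of the composite score along stationary Hamiltonian trajectories.

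## 1 Introduction

In compositional generation, one is given diffusion models for distributions $\nu_1,\dots,\nu_n$ on $\mathbb R^d$ and wants to sample from a combination of them without further training. Model $i$ supplies the score $\nabla\log p_{i,\sigma}$, where $p_{i,\sigma}$ is the density of $\nu_i*\mathcal N(0,\sigma^2I_d)$. Given weights $w_i\in\mathbb R$, the *composite score* $\sum_iw_i\nabla\log p_{i,\sigma}$ is the score of

$$
\pi\propto e^{-U},\qquad U=-\sum_{i=1}^n w_i\log p_{i,\sigma}. \tag{1}
$$

Unit weights give a product of experts, and a single weight larger than one lowers the temperature. Negative weights appear in guidance (Ho and Salimans, 2022), in conjunctions of concepts (Liu et al., 2022), and in posteriors given several observations (Geffner et al., 2023). We take (1) as the target, with $\sigma$ the smallest noise level at which the models are used. Section 5 treats the noiseless product.

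For one model, access to all noise levels is very powerful. It makes the dependence on the condition number of a log-concave target logarithmic (Wainwright, 2025). Under suitable regularity, it makes the dependence on dimension and accuracy polylogarithmic (Gatmiry et al., 2026; Chen et al., 2026a). These results use the fact that the densities $p_{i,\sigma}$ solve the heat equation. Their products do not, which led Du et al. (2023) to sample compositions with Langevin or Hamiltonian Monte Carlo (HMC). Some structural assumption is needed, since even multiplying a model by a Gaussian likelihood is cryptographically hard in general (Gupta et al., 2024). We assume log-concavity.

One can then apply a general log-concave sampler to (1), at a cost of $\tilde O(\kappa\sqrt d)$ evaluations (Altschuler and Chewi, 2024). Chen et al. (2026b) lower the power of $d$ by combining Gaussian smoothing with Picard iteration in HMC. OpenAI (2026) reaches any fixed positive power of $d$, for condition number two and constant accuracy, with unrestricted computation between queries. When all weights equal one, (1) is also the target of the split Gibbs sampler (Vono et al., 2022). That sampler contracts at a dimension-free rate of order $1/\kappa$, given exact draws from each model's denoising posterior. These results leave two questions. Can general compositions be sampled at a cost polylogarithmic in $d$ and $1/\varepsilon$? What dependence on $\kappa$ is unavoidable when every noise level may be queried?

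**Contributions.** We answer the first question positively and determine the optimal dependence on $\kappa$ per sample.

**(i) Dimension-free discretization (Section 2).** Composite potentials inherit dimension-free bounds on all their derivatives (Lemma 1). We deduce that the composite score varies slowly along stationary Hamiltonian trajectories (Proposition 1), which can then be integrated with steps of size $1/\mathrm{polylog}(d)$ (Proposition 2).

**(ii) An accelerated sampler (Section 3).** We give a polynomial-time algorithm that costs $\tilde O(\kappa)$ evaluations for the first sample and $\tilde O(\sqrt\kappa)$ for each further independent sample (Proposition 3). It queries a single noise level.

**(iii) A matching lower bound (Section 4).** Every algorithm needs $\Omega(\min\{N\sqrt\kappa,d\})$ evaluations for $N$ samples, even when all modes are known (Proposition 4). The bounds match for $N\ge\sqrt\kappa$ and $d\ge N\sqrt\kappa$. For a single sample from an arbitrary starting point, we leave a gap between $\sqrt\kappa$ and $\kappa$.

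## 2 Dimension-free error bounds for Hamiltonian dynamics

We write $\gamma=\mathcal N(0,I_d)$. For a vector or a tensor, $|\cdot|$ is the square root of the sum of the squared entries. Throughout, each $\nu_i$ is log-concave and $\nabla^2U\succeq\alpha I_d$ for some $\alpha>0$. We call a smooth function $U$ *$L$-regular* if

$$
|\nabla^r\partial_uU(x)|\le r!\,L^{(r+1)/2}\qquad\text{for all } r\ge1,\ x\in\mathbb R^d,\ |u|=1. \tag{2}
$$

The case $r=1$ is ordinary $L$-smoothness. For larger $r$, the tensor has $d^r$ entries but the bound does not involve $d$.

**Lemma 1 (Regularity of composite potentials).** *The potential (1) is $L$-regular with $L=\sigma^{-2}\max\{1,\sum_i|w_i|\}$. If all $w_i=1$ and $\nu_i\propto e^{-f_i}$ with $\beta_i$-Lipschitz $\nabla f_i$, it is also $L$-regular with $L=\max\{\sigma^{-2},\sum_i\beta_i\}$.*

The proof is in Appendix A.1. It matters that (2) holds at every point, because $\pi$ may concentrate where the individual models have exponentially little mass.

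**Normalization.** We set $\kappa=L/\alpha$. This condition number depends on the noise level and can exceed the ratio of the extreme eigenvalues of $\nabla^2U$. In the rest of Sections 2 and 3, we rescale space by $\sqrt L$, so that $U$ is $1$-regular and $\nabla^2U\succeq I_d/\kappa$.

Let $\Phi_t$ be the flow of $\dot x=v$, $\dot v=-\nabla U(x)$. It preserves $\mu=\pi\otimes\gamma$.

**Proposition 1 (Time derivatives at stationarity).** *Let $(x_t,v_t)=\Phi_t(z)$ with $z\sim\mu$. For all $t$ and all integers $k\ge0$,*

$$
\Big(\mathbb E\Big|\frac{d^k}{dt^k}\nabla U(x_t)\Big|^2\Big)^{1/2}\le\sqrt d\;2^k(2k)!.
$$

The proof is in Appendix A.2. Since $|v_t|\approx\sqrt d$, a direct use of the chain rule would lose a factor $\sqrt d$ for each derivative. We avoid this loss by writing the time derivative as a divergence under $\mu$.

To exploit the estimate, we use polynomial collocation, following Lee et al. (2018). Let $t_1,\dots,t_k$ be the Gauss–Legendre nodes of $[0,t]$, with Lagrange polynomials $\ell_l$, and set

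$$
a_{jl}=\int_0^{t_j}(t_j-s)\ell_l(s)\,ds,\qquad b_l=\int_0^t(t-s)\ell_l(s)\,ds,\qquad \omega_l=\int_0^t\ell_l(s)\,ds.
$$

The collocation map $\hat\Phi_t$ is defined by

$$
X_j=x+t_jv-\sum_la_{jl}\nabla U(X_l),\qquad
\hat\Phi_t(x,v)=\Big(x+tv-\sum_lb_l\nabla U(X_l),\ v-\sum_l\omega_l\nabla U(X_l)\Big). \tag{3}
$$

The algorithm computes an approximation $\tilde\Phi_t$. It starts from $X_j=x$, applies $k$ fixed-point iterations to the first equation, and evaluates the second. This costs $k(k+1)$ evaluations of $\nabla U$, each of which may have an error of norm at most $2^{-k}$.

**Proposition 2 (Local error and contraction).** *For $0<t\le1/(8k)$, system (3) has a unique solution, and:*

*(a) $|\tilde\Phi_t(x,v)-\hat\Phi_t(x,v)|\le2^{-k}(1+|v|+|\nabla U(x)|)$ for all $(x,v)$.*

*(b) $\|\hat\Phi_t-\Phi_t\|_{L^2(\mu)}\le\sqrt d\,2^{-k}$ and $\|\tilde\Phi_t-\Phi_t\|_{L^2(\mu)}\le4\sqrt d\,2^{-k}$.*

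*(c) If $t\le1/(8k^2)$, then for each $v$ the position component of $\hat\Phi_t(\cdot,v)$ is Lipschitz with constant $1-t^2/(16\kappa)$.*

The proof is in Appendix A.3. Part (c) is the analogue for (3) of the contraction of exact HMC proved by Chen and Vempala (2022). It allows us to use the stationary bound (b) from a nonstationary start.

## 3 A sampler and a rule for its hyperparameters

Let $x_0$ be the starting point, $R=|\nabla U(x_0)|$, and $\varepsilon\in(0,1)$. For a sufficiently large universal constant $C_0$, choose

$$
k=\Big\lceil C_0\log\frac{2d\kappa N(1+R)}{\varepsilon}\Big\rceil,\qquad h=\frac1{8k^2},\qquad\eta=\frac h{4\sqrt\kappa},\qquad\zeta=2^{-k/2}. \tag{4}
$$

Below, each occurrence of $\xi$ is a new standard Gaussian vector. A *partial refreshment* is the update $v\leftarrow\sqrt{1-\eta}\,v+\sqrt\eta\,\xi$.

**First sample.** Start from $x_0$. Repeat $\lceil32\kappa k/h^2\rceil$ times: draw $v\sim\gamma$ and replace $x$ by the position component of $\tilde\Phi_h(x,v)$. Output $x+\zeta\xi$.

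**Each further sample.** Start from the previous output, run $k$ *epochs*, and output the position. An epoch draws $v\sim\gamma$ and an independent geometric variable $G\ge1$ of mean $1/\eta$. It then repeats the following step $G$ times.

1. Draw an exponential duration $t$ of mean $h$.
2. Apply a partial refreshment, then $\tilde\Phi_t$, then another partial refreshment.
3. Add the *jitter* $\zeta\xi$ to the pair $(x,v)$.

An epoch is a variant of randomized HMC (Bou-Rabee and Sanz-Serna, 2017), with total duration of order $\sqrt\kappa$. Let $K$ be the kernel on positions of an *ideal* epoch, which uses $\Phi_t$ and no jitter.

**Lemma 2 (Entropy contraction of an ideal epoch).** *For every law $\nu$, $\mathrm{KL}(\nu K\,\|\,\pi)\le\frac45\mathrm{KL}(\nu\,\|\,\pi)$.*

Acceleration of the exact dynamics is known. Lu and Wang (2022) proved it in $L^2$. Lu (2026) obtained entropy decay for underdamped Langevin dynamics by pairing the velocity with an optimal transport displacement. Monmarché and Wang (2026) and Mitra et al. (2026) treated randomized HMC. Appendix A.4 uses Lu's test function to give a short proof for our chain.

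Numerical errors can grow exponentially over an epoch, so we compare laws instead of trajectories. The partial refreshments make this possible. Let $S_t$ be the kernel of item 2 above, with the exact flow $\Phi_t$.

**Lemma 3 (Absorption of small perturbations).** *There is a universal $C$ such that, for $0<t\le1/8$ and $z,z'\in\mathbb R^{2d}$,*

$$
\mathrm{TV}(\delta_zS_t,\delta_{z'}S_t)\le \frac Ct\Big(\frac{d\,|z-z'|}{\eta}\Big)^{1/2}.
$$

The proof, in Appendix A.5, is a one-shot coupling as in Bou-Rabee and Eberle (2023). Combining these estimates gives our upper bound, proved in Appendix A.6.

**Proposition 3 (Global sampling guarantee).** *Use the parameters (4), and suppose that every evaluation of $\nabla U$ has error at most $2^{-k}$. Then the joint law of the first $N$ outputs is within total variation $\varepsilon$ of $\pi^{\otimes N}$. The expected number of composite-score evaluations is*

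$$
O\big(\kappa k^7+N\sqrt\kappa\,k^5\big).
$$

Each composite evaluation calls each of the $n$ models once. The required score accuracy is inverse polynomial in $d$, $\kappa$, $N$, $1+R$ and $1/\varepsilon$.

## 4 Lower bound in a Gaussian setting

Our sampler ignores all noise levels but one. We now show that the other levels cannot reduce the cost per sample by more than logarithmic factors. An algorithm may adaptively request the exact value of $\nabla\log p_{i,\tau}(x)$ for any $i$, $x$ and $\tau\ge0$. It may use randomness and unlimited computation.

### 4.1 The hard instances

For orthogonal projections $P_1,P_2$ and $\kappa>2$, let

$$
\nu_i=\mathcal N\Big(0,\ \big(\tfrac1\kappa I_d+\tfrac12P_i\big)^{-1}-I_d\Big),\qquad \sigma=1,\qquad w=(1,1). \tag{5}
$$

Then $\pi$ is centered Gaussian with precision $\frac2\kappa I_d+\frac12(P_1+P_2)$. We can take $L=2$ and $\alpha=2/\kappa$, so $\kappa$ has the same meaning as before.

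At every noise level, the score of model $i$ at $x$ is a known linear combination of $x$ and $P_ix$. A query is therefore equivalent to a multiplication by $P_i$. In particular, one query suffices to sample either model exactly, by taking a suitable combination of $\xi$ and $P_i\xi$.

### 4.2 The number of score evaluations

**Proposition 4 (Lower bound for $N$ samples).** *There are universal constants $c,C>0$ with the following property. Let $d,\kappa\ge C$ and $N\ge1$. Suppose that, on every instance (5), an algorithm returns $N$ vectors whose joint law is within total variation $1/4$ of $\pi^{\otimes N}$. Then its expected number of queries is at least $c\min\{N\sqrt\kappa,d\}$ on some instance. This holds even if $P_1$ is a known coordinate projection.*

The proof is in Appendix A.7. Its last assertion means that the bound already applies to inpainting with a Gaussian prior. The cap at $d$ is necessary for this family, since $d$ queries determine $P_i$.

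Splitting an objective into simple summands is a known way to defeat proximal oracles in optimization (Woodworth and Srebro, 2016). Rotation invariance underlies the gradient-query lower bounds of Braverman et al. (2020) and Chewi et al. (2023). Here the mode is known, and we must also exclude savings from sharing queries among samples. We do so by bounding the expected progress of every query toward the subspace that carries most of the variance.

Propositions 3 and 4 together give the following.

**Corollary 1 (Optimal cost per sample).** *Fix $n\ge2$. Let $\kappa\ge C$, $N\ge\sqrt\kappa$, $d\ge N\sqrt\kappa$ and $\varepsilon\le1/4$. Up to factors polylogarithmic in $d(1+R)/\varepsilon$, the worst-case number of score queries needed to approximate $\pi^{\otimes N}$ within total variation $\varepsilon$ is $N\sqrt\kappa$.*

## 5 Condition numbers and noise levels in practice

If $\nu_i$ is $\alpha_i$-strongly log-concave, then $p_{i,\sigma}$ is strongly log-concave with constant $\alpha_i/(1+\sigma^2\alpha_i)$ (Saumard and Wellner, 2014). This makes $\kappa$ explicit in the main applications.

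**Products and tempering.** Suppose that $w_i\ge0$, $\sum_iw_i\ge1$, and all $\alpha_i\ge a$. Then we can take $\kappa=1+1/(a\sigma^2)$, whatever the number of models and the temperature.

**Several observations.** Consider a prior $\mathcal N(0,\tau^2I_d)$ and $m$ log-concave likelihoods. Give weight one to each single-observation posterior and weight $1-m$ to the prior. Then $\alpha=1/(\tau^2+\sigma^2)$ is admissible, and $\kappa=(2m-1)(1+\tau^2/\sigma^2)$.

**Noiseless products.** For smooth factors, a dimension-independent noise level suffices in normalized Wasserstein distance, after shifting each query.

**Corollary 2 (Products of smooth log-concave densities).** *Let $\nu_i\propto e^{-f_i}$ with $0\prec\alpha_iI_d\preceq\nabla^2f_i\preceq\beta_iI_d$. Put $\alpha_0=\sum_i\alpha_i$, $\beta=\sum_i\beta_i$ and $\kappa_0=\beta/\alpha_0$. Suppose that the mode $x^\star$ of $\pi_0\propto e^{-\sum_if_i}$ and the vectors $c_i=\nabla f_i(x^\star)$ are known. For $\vartheta\in(0,1]$, set $\sigma^2=\vartheta^2/(6\beta)$. Then $\sum_i\nabla\log p_{i,\sigma}(x+\sigma^2c_i)$ is the score of a density $\pi$ satisfying*

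$$
\mathcal W_2(\pi,\pi_0)\le\vartheta\sqrt{d/\alpha_0}.
$$

*Proposition 3 applies to $\pi$, with cost $\tilde O(\kappa_0/\vartheta^2+N\sqrt{\kappa_0}/\vartheta)$.*

The proof is in Appendix A.8.

## 6 Conclusion

Compositions of log-concave diffusion models keep the polylogarithmic dependence on dimension and accuracy that holds for a single model. They lose its logarithmic dependence on the condition number: in high dimension, the optimal cost per independent sample is $\sqrt\kappa$, up to logarithmic factors.

We have not determined the cost of the first sample from an arbitrary start, nor the optimal dependence on the number of models. Our upper bound assumes uniformly accurate scores, which a small training loss does not guarantee. For noiseless products, it is polynomial in the inverse Wasserstein accuracy. We have not tried to optimize the powers of the logarithm.

## References

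- Altschuler, J. M. and Chewi, S. (2024). Faster high-accuracy log-concave sampling via algorithmic warm starts. *Journal of the ACM*.
- Bou-Rabee, N. and Eberle, A. (2023). Mixing time guarantees for unadjusted Hamiltonian Monte Carlo. *Bernoulli*.
- Bou-Rabee, N. and Sanz-Serna, J. M. (2017). Randomized Hamiltonian Monte Carlo. *Annals of Applied Probability*.
- Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. (2020). The gradient complexity of linear regression. *COLT*.
- Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. (2026a). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
- Chen, F., Chewi, S., Lu, J., and Zhang, M. S. (2026b). Smoothed Picard Hamiltonian Monte Carlo. Preprint.
- Chen, Z. and Vempala, S. (2022). Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions. *Theory of Computing*.
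- Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. (2023). Query lower bounds for log-concave sampling. *FOCS*.
- Du, Y. et al. (2023). Reduce, reuse, recycle: Compositional generation with energy-based diffusion models and MCMC. *ICML*.
- Gatmiry, K., Chen, S., and Salim, A. (2026). High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708.
- Geffner, T., Papamakarios, G., and Mnih, A. (2023). Compositional score modeling for simulation-based inference. *ICML*.
- Gupta, S., Jalal, A., Parulekar, A., Price, E., and Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. *ICML*.
- Ho, J. and Salimans, T. (2022). Classifier-free diffusion guidance. arXiv:2207.12598.
- Lee, Y. T., Song, Z., and Vempala, S. (2018). Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv:1812.06243.
- Liu, N., Li, S., Du, Y., Torralba, A., and Tenenbaum, J. B. (2022). Compositional visual generation with composable diffusion models. *ECCV*.
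- Lu, J. (2026). A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. Preprint.
- Lu, J. and Wang, L. (2022). On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *Annals of Applied Probability*.
- Mitra, S., Srinivasan, V., Wang, X., and Wibisono, A. (2026). Accelerated mixing time of randomized Hamiltonian Monte Carlo. Preprint.
- Monmarché, P. and Wang, L. (2026). On the entropic convergence for piecewise deterministic samplers: speedup and obstruction. Preprint.
- Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.
- OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.
- Saumard, A. and Wellner, J. A. (2014). Log-concavity and strong log-concavity: a review. *Statistics Surveys*.
- Villani, C. (2003). *Topics in Optimal Transportation*. AMS.
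- Vono, M., Paulin, D., and Doucet, A. (2022). Efficient MCMC sampling with dimension-free convergence rate using ADMM-type splitting. *JMLR*.
- Wainwright, M. J. (2025). Fast score-based sampling via log-concave reductions. arXiv:2512.24152.
- Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

## A Theoretical results

We use the following classical facts.

**(F1)** An $a$-strongly log-concave law $\pi$ satisfies $\mathrm{Var}_\pi\varphi\le a^{-1}\mathbb E_\pi|\nabla\varphi|^2$ and $\mathcal W_2^2(\nu,\pi)\le2a^{-1}\mathrm{KL}(\nu\|\pi)$ (Saumard and Wellner, 2014; Villani, 2003, Chapter 9).

**(F2)** Between positive densities $f,g$ on $\mathbb R^d$ with finite second moments, the optimal quadratic transport is $T=\nabla\psi$ for a finite convex function $\psi$. Moreover, $f=g(T)\det D$ almost everywhere, where $D$ is the density of the absolutely continuous part of the distributional Hessian of $\psi$ (theorems of Brenier and McCann; Villani, 2003, Chapters 2 and 4).

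**(F3)** If $Z$ is an $a\times b$ standard Gaussian matrix and $a>b+1$, then $\mathbb E(Z^\top Z)^{-1}=I_b/(a-b-1)$ (Muirhead, 1982).

### A.1 Proof of Lemma 1

Fix a model and write $U_i=-\log p_{i,\sigma}$. Let $\mathbb E_x$ denote expectation over $Z$ with law proportional to $e^{-|z-x|^2/(2\sigma^2)}\nu_i(dz)$. This law is $\sigma^{-2}$-strongly log-concave. We claim that for every $b$-Lipschitz function $\varphi$ and every $r\ge1$,

$$
|\nabla_x^r\,\mathbb E_x\varphi(Z)|\le r!\,b\,\sigma^{1-r}. \tag{6}
$$

Fix $x$ and set $\Lambda(\theta)=\log\mathbb E_xe^{\langle\theta,Z\rangle}$. Replacing $x$ by $x+\sigma^2\theta$ multiplies the law of $Z$ by $e^{\langle\theta,z\rangle-\Lambda(\theta)}$. Define the Appell tensors

$$
A_r(z)=\nabla_\theta^r\,e^{\langle\theta,z\rangle-\Lambda(\theta)}\big|_{\theta=0}.
$$

We have $A_0=1$ and $\mathbb E_xA_r=0$ for $r\ge1$. Let $T$ be a symmetric $r$-tensor, with slices $T_j=T(e_j,\cdot)$. Differentiating the generating function in $z_j$ gives $\partial_j\langle T,A_r\rangle=r\langle T_j,A_{r-1}\rangle$. By (F1) and induction,

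$$
\mathbb E_x\langle T,A_r\rangle^2\le\sigma^2r^2\sum_j\mathbb E_x\langle T_j,A_{r-1}\rangle^2\le\sigma^{2r}(r!)^2|T|^2.
$$

Also $\mathrm{Var}_x\varphi\le\sigma^2b^2$. Therefore

$$
\langle T,\nabla_x^r\mathbb E_x\varphi\rangle=\sigma^{-2r}\,\mathrm{Cov}_x(\varphi,\langle T,A_r\rangle)\le r!\,b\,\sigma^{1-r}|T|,
$$

which proves (6).

Now $\nabla U_i(x)=\sigma^{-2}(x-\mathbb E_xZ)$. Hence $\nabla^2U_i=\sigma^{-2}I_d-\sigma^{-4}\mathrm{Cov}_x(Z)$ lies between $0$ and $\sigma^{-2}I_d$. Together with (6) for $r\ge2$, this gives $|\nabla^r\partial_uU_i|\le r!\sigma^{-r-1}$ for all $r\ge1$. Summing with weights $|w_i|$ proves the first assertion.

In the smooth case, differentiating $\mathbb Ee^{-f_i(x+\sigma\xi)}$ gives $\partial_uU_i(x)=\mathbb E_x\partial_uf_i(Z)$. Apply (6) with $b=\beta_i$ and sum over $i$. ∎

### A.2 Proof of Proposition 1

Let $H(x,v)=U(x)+|v|^2/2$, which is $1$-regular on $\mathbb R^{2d}$. The time derivative along the flow is

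$$
\mathcal L\varphi=\langle v,\nabla_x\varphi\rangle-\langle\nabla U,\nabla_v\varphi\rangle=\langle\nabla H,J\nabla\varphi\rangle,
$$

where $J$ is constant, orthogonal and antisymmetric. All functions below, and their derivatives, grow at most polynomially. Since $\mu$ has Gaussian tails, integration by parts is valid.

For a vector field $F$, put $\delta F=\langle\nabla H,F\rangle-\mathrm{div}\,F$. This is the adjoint of $\nabla$ in $L^2(\mu)$. From $\partial_j\delta F=\delta(\partial_jF)+(\nabla^2H\,F)_j$, we get

$$
\mathbb E(\delta F)^2=\mathbb E\langle F,\nabla\delta F\rangle=\mathbb E\sum_{i,j}\partial_iF_j\,\partial_jF_i+\mathbb E\langle F,\nabla^2H\,F\rangle\le\mathbb E|\nabla F|^2+\mathbb E|F|^2.
$$

The field $J\nabla\varphi$ has zero divergence, so $\mathcal L\varphi=\delta(J\nabla\varphi)$. Thus

$$
\mathbb E(\mathcal L\varphi)^2\le\mathbb E|\nabla^2\varphi|^2+\mathbb E|\nabla\varphi|^2. \tag{7}
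$$

Write $[\varphi]_j=(\mathbb E_\mu|\nabla^j\varphi|^2)^{1/2}$, and expand $\nabla^j\mathcal L\varphi$ by the Leibniz rule. The term with no additional derivative on $\nabla H$ is $\mathcal L\nabla^j\varphi$, to which (7) applies entrywise.

There are $\binom jr$ terms with $r\ge1$ additional derivatives on $\nabla H$. In such a term, fix the other $j-r$ indices $I$. What remains is $\nabla^{r+1}H$ contracted with the vector $y=J\nabla\partial_I\varphi$, and its norm is at most $r!|y|$ by (2). Summing squares over $I$ bounds the term by $r!|\nabla^{j-r+1}\varphi|$. Hence

$$
[\mathcal L\varphi]_j\le[\varphi]_{j+2}+[\varphi]_{j+1}+\sum_{r=1}^j\frac{j!}{(j-r)!}[\varphi]_{j-r+1}. \tag{8}
$$

We show by induction on $k$ that $[\mathcal L^k\partial_iU]_j\le2^k(j+2k)!$ for all $j\ge0$. For $k=0$, this follows from (2) and from $\mathbb E(\partial_iU)^2=\mathbb E\partial_i^2U\le1$. For the induction step, put $m=j+2k$. Since $\frac{j!}{(j-r)!}(m-r+1)!\le(m+1)!$, inequality (8) gives

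$$
[\mathcal L^{k+1}\partial_iU]_j\le2^k\big((m+2)!+(j+1)(m+1)!\big)\le2^{k+1}(m+2)!.
$$

Take $j=0$, sum the squares over $i\le d$, and use the invariance of $\mu$. ∎

### A.3 Proof of Proposition 2

**Coefficients.** Gauss–Legendre quadrature is exact up to degree $2k-1$. It follows that

$$
\omega_l=\int_0^t\ell_l^2>0,\qquad b_l=\omega_l(t-t_l),\qquad\sum_l\omega_l=t,\qquad\sum_lb_l=t^2/2.
$$

Expansion in Legendre polynomials gives $\sup_{[0,t]}P^2\le(k^2/t)\int_0^tP^2$ whenever $\deg P<k$. Applying this to $\sum_l\pm\ell_l$, whose squared integral is $t$, gives $\sum_l|\ell_l|\le k$. Applying it to $\ell_l$ gives $\omega_l\ge t/k^2$.

The $k$th Legendre polynomial equals $1$ at $1$ and is $k^2$-Lipschitz on $[-1,1]$ by Markov's inequality. Hence $t-t_l\ge t/(2k^2)$. We conclude that

$$
\sum_l|a_{jl}|\le q:=\frac{kt^2}2\le\frac1{128},\qquad |a_{jl}|\le t\sqrt{t\omega_l}\le kt\omega_l\le2k^3b_l. \tag{9}
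$$

In particular, the fixed-point map in (3) is a $q$-contraction for the norm $\max_j|X_j|$.

**(a)** The initial error $M=\max_j|X_j-x|$ satisfies $M\le t|v|+q(|\nabla U(x)|+M)$, so $M\le|v|+|\nabla U(x)|$. After $k$ inexact iterations, the error is at most $q^kM+2^{-k}q/(1-q)\le2^{-k}(M+1)$. The final gradients therefore have error at most $2^{-k}(M+2)$. Multiplying by $\sum_l(b_l+\omega_l)\le1/4$ proves (a).

**(b)** Let $F(s)=\nabla U(x_s)$ along the stationary trajectory, and let $\mathcal IF$ be its interpolant at the nodes. By the Hermite–Genocchi formula, $F(s)-\mathcal IF(s)$ equals $\prod_l(s-t_l)/k!$ times an average of values of $F^{(k)}$, with deterministic weights. Proposition 1 and Minkowski's inequality give

$$
\|F(s)-\mathcal IF(s)\|_{L^2(\mu)}\le\sqrt d\,(2t)^k\frac{(2k)!}{k!}\le\sqrt d\,(4kt)^k\le\sqrt d\,2^{-k}.
$$

Put $\varrho=\int_0^t|F-\mathcal IF|$ and $e=\max_j|X_j-x_{t_j}|$. Comparing (3) with $x_s=x+sv-\int_0^s(s-u)F(u)\,du$ gives $e\le qe+t\varrho$, so $e\le2t\varrho$. Then

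$$
|\hat\Phi_t-\Phi_t|\le(t+t^2/2)e+(1+t)\varrho\le2\varrho.
$$

This proves the first bound. The second follows from (a), since $\mathbb E_\mu|v|^2=d$ and $\mathbb E_\mu|\nabla U|^2\le d$.

**(c)** Take two initial positions with the same velocity. Denote the differences of the initial positions, the points $X_l$, their gradients and the final positions by $e$, $e_l$, $g_l$ and $e^+$. Set

$$
\Gamma=\sum_lb_l\langle g_l,e_l\rangle,\qquad S=\sum_lb_l|g_l|.
$$

Convexity and $1$-smoothness give $|g_l|^2\le\langle g_l,e_l\rangle$, so $S^2\le t^2\Gamma/2$. By (9), $|e_l-e|\le2k^3S$. Therefore

$$
|e^+|^2=\Big|e-\sum_lb_lg_l\Big|^2\le|e|^2-2\Gamma+(4k^3+1)S^2\le|e|^2-\Gamma.
$$

Also $|e_l-e|\le q|e|/(1-q)\le|e|/2$. Strong convexity then gives $\Gamma\ge t^2|e|^2/(8\kappa)$, and (c) follows. ∎

### A.4 Proof of Lemma 2

We may assume $M^{-1}\pi\le\nu\le M\pi$ for some $M$. For a general $\nu$ with finite relative entropy, clip $d\nu/d\pi$ to $[1/M,M]$, normalize, and let $M\to\infty$. The right side of the claim converges by dominated convergence, and the left side is lower semicontinuous.

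Let $\rho$ be the law of $(x,v)$ just after the last flow of an ideal epoch started from $\nu$. Its position marginal is $\nu K$. All operations preserve $\mu$, so $M^{-1}\mu\le\rho\le M\mu$. Expectations below are under $\rho$. Set

$$
A=\mathrm{KL}(\nu K\|\pi),\qquad I(x)=\mathrm{KL}(\rho(\cdot\mid x)\|\gamma),\qquad B=\mathbb E\,I(x).
$$

The chain rule and data processing give $A+B\le\mathrm{KL}(\nu\|\pi)$. It suffices to prove $A\le4B$.

**A moment identity.** Let $O$ be the partial refreshment kernel, and let $\mathcal R$ be the flow run for an exponential time of mean $h$. Since $G$ is geometric,

$$
\rho=\big(\eta\,\nu\otimes\gamma+(1-\eta)\rho O^2\big)\mathcal R.
$$

Integration by parts in time gives $\mathcal Rg-g=h\,\mathcal R\mathcal Lg$. Take $g=\langle v,b(x)\rangle$, with $b$ a smooth, compactly supported vector field. This function has mean zero under $\nu\otimes\gamma$, and $O^2g=(1-\eta)g$. Hence $h\,\mathbb E\mathcal Lg=(2\eta-\eta^2)\mathbb Eg$, that is,

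$$
\mathbb E\langle v,\nabla b\,v\rangle=\mathbb E\langle\nabla U+\lambda v,b\rangle,\qquad\lambda=\frac{2\eta-\eta^2}h\le\frac1{2\sqrt\kappa}. \tag{10}
$$

**The test field.** Let $T$ transport $\nu K$ to $\pi$, with $D$ as in (F2), and let $T_\epsilon$ be a mollification of $T$. Choose smooth, compactly supported cutoffs $0\le\chi_j\le1$ with $\chi_j\to1$ and $\sup|\nabla\chi_j|\to0$. With $b=\chi_j(x-T_\epsilon)$, identity (10) reads

$$
\mathbb E\,\chi_j\langle v,\nabla T_\epsilon v\rangle=\mathbb E\Big[\chi_j\big(|v|^2-\langle\nabla U+\lambda v,x-T_\epsilon\rangle\big)+\langle v,\nabla\chi_j\rangle\langle v,x-T_\epsilon\rangle\Big].
$$

As $\epsilon\to0$, we have $T_\epsilon\to T$ almost everywhere with locally uniform bounds, and $0\preceq\nabla T_\epsilon\to D$ almost everywhere. The law $\rho$ has all moments, and $T\in L^2(\rho)$. Let $\epsilon\to0$ and then $j\to\infty$, using Fatou's lemma on the left and dominated convergence on the right. This gives

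$$
\mathbb E\langle v,Dv\rangle\le\mathbb E|v|^2-\mathbb E\langle\nabla U+\lambda v,x-T\rangle. \tag{11}
$$

**Entropy bound.** By (F2) and the convexity of $U$,

$$
A=\mathbb E[U(x)-U(T)+\log\det D]\le\mathbb E\langle\nabla U,x-T\rangle+\mathbb E\log\det D.
$$

Let $\Sigma(x)=\mathbb E[vv^\top\mid x]$. Gaussians maximize entropy at a given second moment, so $2I\ge\mathrm{tr}\,\Sigma-d-\log\det\Sigma$. Together with $\log\det(D\Sigma)\le\mathrm{tr}(D\Sigma)-d$, this yields

$$
\log\det D\le\mathrm{tr}(D\Sigma)-\mathrm{tr}\,\Sigma+2I.
$$

Combining the last two displays with (11), we obtain $A\le2B-\lambda\,\mathbb E\langle v,x-T\rangle$. By (F1), $|\mathbb E[v\mid x]|^2\le2I(x)$ and $\mathbb E|x-T|^2\le2\kappa A$. Thus

$$
A\le2B+2\lambda\sqrt{\kappa AB}\le2B+\sqrt{AB}.
$$

Equivalently, $(\sqrt A-2\sqrt B)(\sqrt A+\sqrt B)\le0$, so $A\le4B$. ∎

### A.5 Proof of Lemma 3

Write $z=(x,v)$, $z'=(x',v')$ and $r=|z-z'|$. We may assume $dr\le\eta t^2/100$, since the claim is otherwise trivial for $C\ge10$.

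By (2), the Hamiltonian vector field is $1$-Lipschitz and its derivative is $2$-Lipschitz. For $t\le1/8$, Grönwall's inequality shows that $\Phi_t$ is $2$-Lipschitz and that $\nabla\Phi_t$ is $1$-Lipschitz in operator norm. Let $X(x,u)$ be the position component of $\Phi_t(x,u)$. Its integral equation gives $\|\partial_uX-tI_d\|_{\rm op}\le t^2\le t/2$. Thus $X(x,\cdot)$ is a diffeomorphism with a $(2/t)$-Lipschitz inverse.

Define the diffeomorphism $\Psi$ by $X(x',\Psi(u))=X(x,u)$. The preceding bounds give

$$
|\Psi(u)-u|\le\frac{4r}t,\qquad\|\nabla\Psi-I_d\|_{\rm op}\le\frac2t\Big(r+\frac{4r}t\Big)\le\frac{10r}{t^2}\le\frac1{10}.
$$

After the first refreshment, the velocities have laws $u\sim\mathcal N(m,\eta I_d)$ and $u'\sim\mathcal N(m',\eta I_d)$, with $|m-m'|\le r$. By a change of variables, the relative entropy of the law of $\Psi(u)$ with respect to that of $u'$ is

$$
\mathbb E\Big[\frac{|\Psi(u)-m'|^2-|u-m|^2}{2\eta}-\log\det\nabla\Psi(u)\Big]
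\le\frac{5r\sqrt d}{t\sqrt\eta}+\frac{25r^2}{2\eta t^2}+\frac{20dr}{t^2}\le\frac{40dr}{\eta t^2}.
$$

By Pinsker's inequality, we can arrange $u'=\Psi(u)$ except with probability $t^{-1}\sqrt{20dr/\eta}$. On this event, the final positions agree and the velocities differ by at most $10r/t$. The second refreshment couples these velocities except with probability $5r/(t\sqrt\eta)$. Adding the two probabilities proves the lemma. ∎

### A.6 Proof of Proposition 3

Call a quantity *negligible* if it is at most $C(d\kappa k(1+R))^Ce^{-k/C}$ for a universal $C$. We will bound the total error by $N$ times a negligible quantity. This is at most $\varepsilon$ when $C_0$ is large enough.

Translating $\pi$ by $a$ changes it by at most $\frac12\mathbb E_\pi|\langle\nabla U,a\rangle|\le|a|/2$ in total variation. The same holds for $\mu$. A jitter therefore changes either law negligibly.

**Step 1: the first sample.** Let $x_j$ be the iterates of the first phase. Let $y_j$ be the exact HMC chain with the same velocities and duration $h$, started from $y_0\sim\pi$. Set $e_j=\|x_j-y_j\|_{L^2}$ and $c=h^2/(16\kappa)$.

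Strong convexity gives $e_0\le\kappa R+\sqrt{\kappa d}$. Apply Proposition 2(a) at $x_j$, part (c) between $x_j$ and $y_j$, and part (b) at $y_j$. Since $\|\nabla U(x_j)\|_{L^2}\le\sqrt d+e_j$,

$$
e_{j+1}\le(1-c+2^{-k})e_j+4\sqrt d\,2^{-k}.
$$

By (4), $2^{-k}\le c/2$. After $\lceil2k/c\rceil$ iterations, the error is at most $e^{-k}e_0+8\sqrt d\,2^{-k}/c$. This remains negligible after division by $\zeta$. Since $\mathrm{TV}(\mathcal N(x,\zeta^2I),\mathcal N(y,\zeta^2I))\le|x-y|/(2\zeta)$, the first output has law negligibly far from $\pi$.

**Step 2: removing the jitters.** Let $\tilde B$ be the kernel that produces a further sample. Let $B$ be the same kernel with the exact flow, keeping the jitters.

Condition on the geometric counts and the durations. Except with negligible probability, there are at most $k^2/\eta$ steps and every duration lies in $[2^{-k/8},1/(8k)]$. This follows from a union bound and

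$$
\mathbb P(G>k/\eta)\le2e^{-k},\qquad\mathbb P\big(t>\tfrac1{8k}\big)=e^{-k},\qquad\mathbb P(t<2^{-k/8})\le2^{-k/8}/h.
$$

Fix such a schedule. By Lemma 3, a jitter preceding $S_t$ changes the law after $S_t$ by $O(d^{3/4}\eta^{-1/2}2^{-k/8})$, uniformly in the starting state. This also holds if the velocity is redrawn between the jitter and $S_t$.

We can therefore delete all jitters but the last, one at a time. From any start and after any number of steps, the state in $B$ is negligibly far in total variation from the ideal state followed by one jitter. In the same way, inserting a jitter before the first step has a negligible effect. Averaging over schedules, and writing $\mathcal J$ for the jitter kernel on positions, we find that

$$
\sup_x\mathrm{TV}(\delta_xB,\ \delta_x\mathcal JK^k\mathcal J)\quad\text{is negligible.} \tag{12}
$$

**Step 3: the numerical error.** Start $B$ and $\tilde B$ from the same $x\sim\pi$, with a common schedule as in Step 2. The ideal chain is then stationary. By Step 2, the input $Z_j$ of the $j$th flow in $B$ has law negligibly far from $\mu$.

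Use common refreshments and couple the jitters maximally. The probability that the chains first separate at step $j$, of duration $t$, is at most

$$
\mathbb E\min\{1,\ \zeta^{-1}|\tilde\Phi_t(Z_j)-\Phi_t(Z_j)|\}\le\mathrm{TV}(\mathrm{law}(Z_j),\mu)+4\sqrt d\,2^{-k/2},
$$

by Proposition 2(b). Summing over the steps shows that $\int\mathrm{TV}(\delta_x\tilde B,\delta_xB)\,\pi(dx)$ is negligible.

**Step 4: forgetting the starting point.** By (F1), $\mathrm{Cov}_\pi\preceq\kappa I_d$, so the entropy of $\pi$ is at most that of $\mathcal N(0,\kappa I_d)$. Smoothness gives $\mathbb EU(x+\zeta\xi)\le U(x)+d\zeta^2/2$. Hence

$$
\int\mathrm{KL}(\delta_x\mathcal J\|\pi)\,\pi(dx)\le\frac d2\Big(\log\frac\kappa{\zeta^2}+\zeta^2\Big).
$$

By Lemma 2, applying $K^k$ multiplies this bound by $(4/5)^k$. Combining Pinsker's inequality, (12) and Step 3, we see that

$$
\Delta:=\int\mathrm{TV}(\delta_x\tilde B,\pi)\,\pi(dx)
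$$

is negligible.

Couple the outputs successively with an independent sequence from $\pi$. The first coupling fails with negligible probability by Step 1. The probability of a first failure at any given later output is at most $\Delta$. This proves the error bound.

The first sample uses $O(\kappa k^5)$ calls to $\tilde\Phi$. Each further sample uses $k/\eta=32\sqrt\kappa\,k^3$ calls in expectation. Every call costs $O(k^2)$ evaluations. ∎

### A.7 Proof of Proposition 4

Stop the algorithm when it would exceed four times its worst-case expected number of queries. By Markov's inequality, it suffices to prove the bound for an algorithm that makes at most $q$ queries and has error at most $1/2$.

Assume $\min\{d,\sqrt\kappa\}\ge1344$. Let $D$ be the smallest integer of the same parity as $d$ with $D\ge\max\{4,8d/\sqrt\kappa\}$, and write $d=2m+D$. Since $D\le6+8d/\sqrt\kappa$,

$$
\frac dD\ge\frac{\min\{d,\sqrt\kappa\}}{14}\ge96. \tag{13}
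$$

Let $P_1$ project onto the first $m$ coordinates. Let $P_2$ project onto a uniformly random $m$-dimensional subspace $F$. Almost surely, $E=\ker P_1\cap\ker P_2$ has dimension $D$. Write $\Pi_W$ for the projection onto a subspace $W$, and define the overlap

$$
\phi(W)=\mathrm{tr}(\Pi_E\Pi_W).
$$

It is increasing in $W$ and lies between $0$ and $\dim W$. We keep only the first $N'=\min\{N,\lfloor D/4\rfloor\}$ outputs.

**Step 1: true samples have large overlap.** The nonzero eigenvalues of $P_1+P_2$ are $1\pm\cos\theta_i$, where $\theta_1,\dots,\theta_m$ are the principal angles between the two ranges. Represent $F$ as the range of a $d\times m$ standard Gaussian matrix, with upper block $Z_1$ of size $m\times m$ and lower block $Z_2$. Then

$$
\sum_i\frac1{\sin^2\theta_i}=m+\mathrm{tr}\big(Z_1^\top Z_1(Z_2^\top Z_2)^{-1}\big).
$$

By (F3), the pseudoinverse of $P_1+P_2$ satisfies

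$$
\mathbb E\,\mathrm{tr}(P_1+P_2)^+=2m+\frac{2m^2}{D-1}\le\frac{d^2}{2(D-1)}.
$$

Let $X$ have $N'$ independent columns with law $\pi$, and put $A=\Pi_EX$ and $Y=X-A$. Given $F$, these two matrices are independent. The columns of $A$ have covariance $(\kappa/2)\Pi_E$, and those of $Y$ have covariance at most $2(P_1+P_2)^+$. Moreover,

$$
N'-\phi(\mathrm{range}\,X)=\mathrm{tr}\big(Y^\top Y(A^\top A+Y^\top Y)^{-1}\big)\le\mathrm{tr}\big(Y^\top Y(A^\top A)^{-1}\big).
$$

By (F3), the expectation of the right side is at most

$$
\frac{2N'd^2}{\kappa(D-1)(D-N'-1)}\le\frac{16N'd^2}{3\kappa D^2}\le\frac{N'}{12}.
$$

The statistic $\phi/N'$ lies in $[0,1]$, and the algorithm has error at most $1/2$ for every $F$. Therefore

$$
\mathbb E\,\phi(\text{span of the outputs})\ge\frac{5N'}{12}. \tag{14}
$$

**Step 2: one query adds little overlap.** Condition on the algorithm's random seed, and append $N'$ queries to $P_2$ at its outputs. After $j$ queries to $P_2$, let $W_j$ be the span of the queried vectors and their answers. This space is invariant under $P_2$, and the action of $P_2$ on it is known. We may therefore assume that there are exactly $q+N'$ queries, each a unit vector $x$ orthogonal to the current $W_j$.

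Let $j\le d/8$. Almost surely, $\dim W_j=2j$ and $\dim(F\cap W_j)=j$. Given the history, $F'=F\cap W_j^\perp$ is uniform among the $(m-j)$-dimensional subspaces of $W_j^\perp$. This follows by induction: a query reveals the directions $P_2x$ and $(I-P_2)x$, and the conditional law remains invariant under all rotations that fix the revealed vectors.

Consider the subspace

$$
V=\Pi_{W_j^\perp}\big(\ker P_1\cap(F\cap W_j)^\perp\big),
$$

which is determined by the history. It contains $\ker P_1\cap W_j^\perp$, so $\dim V\ge m+D-2j\ge d/4$.

A vector in $\ker P_1\cap(F\cap W_j)^\perp$ belongs to $E$ exactly when its projection onto $W_j^\perp$ is orthogonal to $F'$. Hence

$$
E':=\Pi_{W_j^\perp}E=V\cap F'^\perp.
$$

This subspace has dimension at most $D$, and its conditional law is invariant under rotations of $V$. For every unit $z\in E$, we have $\langle x,z\rangle=\langle x,\Pi_{W_j^\perp}z\rangle\le|\Pi_{E'}x|$. Consequently, given the history,

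$$
\mathbb E|\Pi_Ex|^2\le\mathbb E|\Pi_{E'}x|^2\le\frac D{\dim V}\le\frac{4D}d. \tag{15}
$$

The space $W_{j+1}$ is the orthogonal sum of $W_j$ and the lines spanned by $P_2x$ and $(I-P_2)x$. Since $\Pi_EP_2=0$,

$$
\phi(W_{j+1})-\phi(W_j)=\frac{|\Pi_Ex|^2}{|(I-P_2)x|^2}\le1.
$$

Given the history, the denominator has law $\mathrm{Beta}\big(\frac{m+D-j}2,\frac{m-j}2\big)$. Its mean is at least $1/2$ and its variance is at most $2/(3d)$. By Chebyshev's inequality, it is below $1/4$ with probability at most $11/d$. With (15), this gives

$$
\mathbb E[\phi(W_{j+1})-\phi(W_j)]\le\frac{16D+11}d\le\frac{20D}d. \tag{16}
$$

**Step 3: conclusion.** The outputs lie in $W_{q+N'}$. If $q+N'\le d/8$, then (14) and (16) imply

$$
q+N'\ge\frac{N'd}{48D}.
$$

If $q+N'>d/8$, the same inequality holds because $N'\le D/4$. Using (13) and $N'\ge\min\{N,D/8\}$, we obtain

$$
q\ge\frac{N'd}{96D}\ge\frac{\min\{N\sqrt\kappa,d\}}{1344}.\qquad∎
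$$

### A.8 Proof of Corollary 2

Set $g_i(x)=f_i(x)-f_i(x^\star)-\langle c_i,x-x^\star\rangle$. Then $g_i\ge0$ and $|\nabla g_i|^2\le2\beta_ig_i$. Since $\sum_ic_i=0$, the function $U_0=\sum_ig_i$ is a potential for $\pi_0$. Define

$$
g_i^\sigma(x)=-\log\mathbb Ee^{-g_i(x+\sigma\xi)},\qquad U=\sum_ig_i^\sigma.
$$

Completing the square gives $-\nabla g_i^\sigma(x)=c_i+\nabla\log p_{i,\sigma}(x+\sigma^2c_i)$. Thus $\pi\propto e^{-U}$ has the stated score.

By Lemma 1, $U$ is $\sigma^{-2}$-regular. Its strong convexity constant is at least $\sum_i\alpha_i/(1+\sigma^2\alpha_i)\ge\alpha_0/2$. Proposition 3 therefore applies with $\kappa=12\kappa_0/\vartheta^2$.

Convexity of $g_i$ gives $g_i^\sigma\ge g_i-\sigma^2|\nabla g_i|^2/2$. Jensen's inequality and smoothness give $g_i^\sigma\le g_i+\beta_i\sigma^2d/2$. With $s=\beta\sigma^2\le1/6$, it follows that

$$
(1-s)U_0\le U\le U_0+sd/2.
$$

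By convexity and integration by parts,

$$
\mathbb E_\pi U\le U(x^\star)+\mathbb E_\pi\langle\nabla U,x-x^\star\rangle\le sd/2+d.
$$

Hence

$$
\mathrm{KL}(\pi\|\pi_0)+\mathrm{KL}(\pi_0\|\pi)=\mathbb E_\pi[U_0-U]+\mathbb E_{\pi_0}[U-U_0]\le\frac s{1-s}\Big(d+\frac{sd}2\Big)+\frac{sd}2\le3sd.
$$

Finally, (F1) gives $\mathcal W_2^2(\pi,\pi_0)\le6sd/\alpha_0=\vartheta^2d/\alpha_0$. ∎
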